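# Lower Bounds and Optimal Rates for Policy Evaluation in Wasserstein-Robust Bayesian Diffusion Control

Claude

*Autonomous unpublished manuscript*

## Abstract

In distributionally robust Bayesian control, a policy is judged by its value under the worst prior near a baseline prior. Blanchet, Cheng, Ling, Liu and Liu estimate this value at the rate $n^{-1/2}$ for Kullback–Leibler balls and leave optimal-transport balls open. We determine how far their rate extends.

We assume a compactly supported prior on $\mathbb R^m$ with bounded density, a bounded $s$-Hölder conditional value observed through independent noisy simulations, and a nondegenerate radius. No convexity is assumed. For a $p$-Wasserstein ball, the minimax number of simulations needed for accuracy $\varepsilon$ has order $\varepsilon^{-\gamma}$, where
$$
\gamma=2+m\Big(\frac1s-\frac1{\max(p,2)}\Big)_+\quad(p>1),\qquad
\gamma=2+\frac1s+(m-1)\Big(\frac1s-\frac12\Big)_+\quad(p=1).
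$$
The bounds match up to constants when $\gamma>2$, and up to a factor $\log^2(1/\varepsilon)$ when $\gamma=2$. For $p=2$ and a Lipschitz prior density, the rate $n^{-1/2}$ is uniformly attainable if and only if $s>2$, in every fixed dimension. For $p=1$ it is unattainable at every finite smoothness.

## 1 Introduction

A Bayesian controller treats the unknown parameter of a diffusion as a random vector $B$ with prior $\mu$. If $Z(b)$ is the expected reward of a policy given $B=b$, the policy has value $\int Z\,d\mu$. Distributionally robust Bayesian control (DRBC), introduced by Blanchet et al. (2025a), replaces this value by the infimum of $\int Z\,d\nu$ over priors $\nu$ near $\mu$. Since $Z$ is rarely explicit, it must be learned from simulated trajectories.

For a Kullback–Leibler (KL) ball, Blanchet et al. (2025a, Theorem 3.7) prove that a randomized multilevel estimator has error $\mathcal O_p(n^{-1/2})$. Their hypotheses include a compactly supported prior with a continuous density, a continuously differentiable $Z$, and a condition that keeps the dual multiplier positive. They set Wasserstein balls aside because of the heavier inner optimization, and list them as their first direction for future work.

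The Wasserstein dual requires a global minimization of a noisy, nonconvex function of $m$ variables for each draw of $B$. In the worst case, one such minimization takes at least order $\varepsilon^{-2-m/s}$ simulations when $Z$ has $s$ derivatives. This suggests that $n^{-1/2}$ is always out of reach.

We show that the true cost is usually smaller, because the inner problem cannot be hard for most values of $B$ at once. For the quadratic cost, the dimension disappears from the exponent at exactly two derivatives. With one bounded derivative, however, the best uniform error is $n^{-2/(m+4)}$.

### 1.1 Our Contributions

The results concern a fixed policy and count calls to a black-box simulator. Except in the last item, they assume a bounded, compactly supported prior density, a Hölder bound on $Z$, and a nondegenerate radius (Assumptions 3.1–3.3).

- We find the exponent of the minimax cost for every order $p\in[1,\infty)$, smoothness $s>0$ and dimension $m$ (Theorem 3.4). The lower bounds cover all adaptive randomized procedures and are realized by a scalar diffusion with rewards $\pm1$.
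- For $p=2$, $s>2$ and a Lipschitz density, we construct an estimator of cost $O(\varepsilon^{-2})$, with no logarithmic factor (Theorem 3.6(i)).
- For $p=s=2$ and a Lipschitz density, we prove a lower bound of order $\varepsilon^{-2}\log(1/\varepsilon)$. The threshold $s>2$ is therefore strict (Theorem 3.6(ii)).
- We show that the lower bound $\varepsilon^{-2-m/s}$ returns if nondegeneracy is dropped, or if $p=2$ and the prior is a point mass (Proposition 3.7).

### 1.2 Related Work

Duality for Wasserstein balls is due to Blanchet and Murthy (2019) and Gao and Kleywegt (2023). Algorithms for the dual typically make the inner problem strongly convex (Sinha et al., 2018), call an optimization oracle (Chen et al., 2026), or smooth the inner problem (Liu et al., 2025). Within DRBC, Blanchet et al. (2025b) treat Wasserstein balls for the Merton problem, using its closed-form solution and small-radius expansions.

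For a single noisy global optimization problem, the cost is governed by the size of the near-optimal set (Bubeck et al., 2011; Wang et al., 2018). Applying the worst-case bounds to our inner problem gives the exponent $2+m/s$. So does estimating $Z$ in the supremum norm (Stone, 1982). We know of no better earlier bound for nonconvex $Z$ in our sampling model, and of no earlier lower bound beyond $\varepsilon^{-2}$.

*Our analysis bounds the difficulty of the inner problem on average over the prior, and the lower bounds show that this average gives the correct exponent.*

Several ingredients have precedents.

- Lemma 4.1 adapts the change of variables of Minty (1962), which Carlier et al. (2023) used quantitatively in optimal transport.
- Lemma 4.2 uses sliding paraboloids, as in Savin (2007). The stabilizing effect of random perturbations on minimizers also appears in Suggala and Netrapalli (2020) and Cortild and Cartis (2026).
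- The estimators use multilevel Monte Carlo (Giles, 2008) and median elimination (Even-Dar et al., 2006).
- Carpentier et al. (2026) obtained a logarithm-free rate for noisy convex optimization on an interval. Lemma 4.3 is a version for our oracle.
- Theorem 3.6(ii) mixes signed signals over many scales. Nguyen (2027) uses this device for nested simulation, attributes it to preprints of Dewasurendra, and builds on Lee and Valiant (2021). We embed such a mixture in the transport problem and bound the information when the signal depends on the query point.

## 2 Bayesian Control and Wasserstein Priors Setup

### 2.1 Bayesian Diffusion Control

Let $B\sim\mu$ take values in $\mathbb R^m$ and be independent of a Brownian motion $W$. Under a policy $\pi$, the state follows
$$dX_t=a(t,B,X_t,\pi_t)\,dt+\sigma(t,B,X_t,\pi_t)\,dW_t .$$
We fix $\pi$ and write $Z(b)$ for its expected total reward given $B=b$.

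A *simulator* assigns to each $x\in\mathbb R^m$ a law with mean $Z(x)$ and variance at most one. A call at $x$ returns a fresh draw from that law. A *procedure* knows $\mu$, chooses its calls adaptively, may randomize, and outputs a number. Its cost is the number of calls.

Every smooth $Z$ with $|Z|\le1/2$ arises from a diffusion. With $\Phi$ the standard normal distribution function, take
$$
dX_t=\pi_t\,\Phi^{-1}\Big(\frac{1+Z(B)}2\Big)dt+dW_t,\qquad X_0=0,\qquad \pi\equiv1, \tag{1}
$$
and the reward $\operatorname{sign}(X_1)$. A call at $x$ then returns $\pm1$ with mean $Z(x)$. All our lower bounds use this simulator.

### 2.2 Distributionally Robust Bayesian Control via Wasserstein Prior Uncertainty

Fix $p\in[1,\infty)$ and $\delta>0$, and put $\bar p=\max(p,2)$. Let $W_p$ be the Wasserstein distance for the Euclidean norm. The robust value is
$$\mathcal R_\delta(Z)=\inf\Big\{\int Z\,d\nu:\ W_p(\nu,\mu)\le\delta\Big\}.$$
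It is $1$-Lipschitz in $Z$ for the supremum norm. For a bounded continuous $f$ and $\lambda\ge0$, define
$$F^f_b(x)=f(x)+\lambda|x-b|^p,\qquad M^f_\lambda(b)=\inf_xF_b^f(x).$$
We drop the subscript $\lambda$ when it is fixed. For bounded continuous $Z$, Theorem 1 of Blanchet and Murthy (2019) gives
$$
\mathcal R_\delta(Z)=\max_{\lambda\ge0}D(\lambda),\qquad D(\lambda)=V(\lambda)-\lambda\delta^p,\qquad V(\lambda)=E\,M^Z_\lambda(B). \tag{2}
$$
The function $D$ is concave.

## 3 Minimax Cost of Policy Evaluation

**Assumption 3.1.** The prior $\mu$ has compact support and a bounded density $\rho$.

**Assumption 3.2.** $\|Z\|_{C^s}\le1$, where $s>0$ and the Hölder norm on $\mathbb R^m$ is defined in Appendix A.

**Assumption 3.3.** $\mathcal R_\delta(Z)-\mathcal R_{2\delta}(Z)\ge\kappa$ for a known $\kappa>0$.

The last assumption says that the adversary would gain from a larger radius. It keeps the multiplier positive. Indeed, if $\lambda^*$ maximizes (2), duality at radius $2\delta$ gives $\mathcal R_{2\delta}\ge\mathcal R_\delta-\lambda^*(2^p-1)\delta^p$. Also $D(0)\ge-1$ and $D(\lambda)\le1-\lambda\delta^p$. Hence
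$$
\lambda^*\in\Lambda=[\underline\lambda,\overline\lambda],\qquad \underline\lambda=\frac{\kappa}{(2^p-1)\delta^p},\qquad\overline\lambda=\frac2{\delta^p}. \tag{3}
$$

Let $N(\varepsilon)$ be the least $n$ for which some procedure with at most $n$ calls satisfies
$$P\big(|\widehat{\mathcal R}-\mathcal R_\delta(Z)|\le\varepsilon\big)\ge2/3$$
for every $Z$ obeying Assumptions 3.2–3.3 and every simulator of $Z$. Throughout, $c$ and $C$ are positive constants that may depend on $m,p,s,\delta,\kappa,\mu$, and $\varepsilon$ is sufficiently small. Set
$$
\gamma=\begin{cases}2+m\,(1/s-1/\bar p)_+,&p>1,\\ 2+1/s+(m-1)(1/s-1/2)_+,&p=1.\end{cases} \tag{4}
$$

**Theorem 3.4.** *Suppose Assumption 3.1 holds. There is $\kappa_0>0$ such that, for every $\kappa\in(0,\kappa_0]$,*
$$
c\,\varepsilon^{-\gamma}\le N(\varepsilon)\le\begin{cases}C\varepsilon^{-\gamma},&\gamma>2,\\ C\varepsilon^{-2}\log^2(1/\varepsilon),&\gamma=2.\end{cases}
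$$
*The upper bounds hold for every $\kappa>0$.*

The exponent has a geometric meaning. A feature of $Z$ of height $\varepsilon$ can have width $\varepsilon^{1/s}$, and testing for it at one location takes $\varepsilon^{-2}$ calls. For $p>1$, the adversary can move mass an extra distance $\varepsilon^{1/\bar p}$ at a price of order $\varepsilon$, so all locations within that distance must be tested. For $p=1$, the adversary can be indifferent along a whole segment, and the region to be searched is a tube of radius $\sqrt\varepsilon$.

For the quadratic cost we can decide exactly when the cost is $O(\varepsilon^{-2})$.

**Assumption 3.5.** The density $\rho$ is Lipschitz on a compact convex set and vanishes outside it.

This covers uniform and truncated Gaussian priors on a box, and all compactly supported Lipschitz densities. The $r$-neighborhood of the boundary of a convex body has volume $O(r)$, so
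$$
\int\sup_{|v|\le r}|\rho(b+v)-\rho(b)|\,db\le Cr,\qquad0<r\le1. \tag{5}
$$

**Theorem 3.6.** *Let $p=2$, suppose Assumption 3.5 holds, and let $\kappa\in(0,\kappa_0]$.*

*(i) If $s>2$, then $c\varepsilon^{-2}\le N(\varepsilon)\le C\varepsilon^{-2}$. The upper bound holds for every $\kappa>0$.*

*(ii) If $s=2$, then $N(\varepsilon)\ge c\,\varepsilon^{-2}\log(1/\varepsilon)$.*

*Consequently, in every dimension, $N(\varepsilon)=O(\varepsilon^{-2})$ if and only if $s>2$.*

The improvement over the exponent $2+m/s$ depends on both Assumptions 3.1 and 3.3.

**Proposition 3.7.** *We have $N(\varepsilon)\ge c\,\varepsilon^{-2-m/s}$ in each of the following cases:*

*(a) $\mu$ has compact support and Assumption 3.3 is dropped;*

*(b) $p=2$, $\mu$ is a point mass, and $\kappa>0$ is sufficiently small.*

*Remark 3.8.* These are minimax statements, whereas the central limit theorem of Blanchet et al. (2025a) concerns a fixed $Z$. We do not impose their injectivity condition on $Z$. Our constants can grow exponentially or faster in $m$, and arithmetic operations are not counted. The lower bounds do not cover simulators that expose derivatives or common random numbers.

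## 4 Policy Evaluation Algorithms

We first estimate $V(\lambda)$ for a fixed $\lambda\in\Lambda$, and then maximize over $\lambda$. Proofs are in the appendix. Dyadic cubes are closed unless stated otherwise, and $h_k=2^{-k}$.

### 4.1 Multilevel Elimination for General Orders

Call $x$ *$\eta$-optimal for $b$* if $F^f_b(x)\le M^f(b)+\eta$. The following bound requires no smoothness of $f$.

**Lemma 4.1.** *Suppose Assumption 3.1 holds and fix $K\ge1$. Let $f$ be continuous with $|f|\le K$, and let $\lambda\in\Lambda$, $0\le\eta\le K$ and $h=h_k\le1$. Let $\mathcal N(b)$ count the dyadic cubes of side $h$ that contain an $\eta$-optimal point for some $b'$ with $|b'-b|\le Kh$. Then*
$$
E\,\mathcal N(B)\le C_K\begin{cases}(1+\eta^{1/\bar p}/h)^m,&p>1,\\ h^{-1}(1+\sqrt\eta/h)^{m-1},&p=1.\end{cases}
$$

For a dyadic cube $Q$ of side $h_k$, let $I_Q$ be the polynomial interpolant of $Z$ from Appendix A. Fix $C_1\ge1$ so that $|I_Q-Z|\le\eta_k:=C_1h_k^s$ on $Q$. Put
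$$\phi(Q)=\min_{x\in Q}\{I_Q(x)+\lambda|x-b|^p\}.$$

**Algorithm 1: elimination to depth $\ell$**

**Input:** $b$, $\lambda$, $\ell$. **Output:** an estimate $\widehat M_\ell(b)$ of $M^Z(b)$.

Let $A_0$ consist of the unit dyadic cubes within distance $(2/\underline\lambda)^{1/p}$ of $b$. For $k=0,\dots,\ell$, set $\beta_k=2^{-(m+2s+1)(\ell-k+1)}$ and perform these steps with fresh calls.

1. Use Lemma A.1 to compute $u_k$ within $\eta_k$ of $\min_{Q\in A_k}\phi(Q)$, with failure probability at most $\beta_k$. If $A_k$ is empty, set $u_k=0$.
2. For each $Q\in A_k$, compute $\widehat\phi(Q)$ within $\eta_k$ of $\phi(Q)$, with failure probability at most $\beta_k$.
3. Keep the cubes with $\widehat\phi(Q)\le u_k+4\eta_k$. Their dyadic children form $A_{k+1}$.
4. Let $\tilde u_k$ be the projection of $u_k$ onto $[\tilde u_{k-1}-2\eta_{k-1},\tilde u_{k-1}+2\eta_{k-1}]$. For $k=0$, project onto $[-1,1]$.

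Return $\widehat M_\ell(b)=\tilde u_\ell$.

The estimator of $V(\lambda)$ sums, over $\ell$, sample averages of $\widehat M_\ell(B)-\widehat M_{\ell-1}(B)$, where $\widehat M_{-1}=0$.

### 4.2 Removing the Logarithms for the Quadratic Cost

When $\gamma=2$, every level above contributes equally to the cost bound, which produces the logarithms. For $p=2$ we remove them by coupling the laws of the minimizers at consecutive levels.

Let $p=2$ and let $f$ be twice continuously differentiable. Define
$$T^f_\lambda x=x+\frac{\nabla f(x)}{2\lambda},$$
$$\Gamma^f_\lambda=\big\{x:\ f(y)\ge f(x)+\nabla f(x)\cdot(y-x)-\lambda|y-x|^2\ \text{ for all }y\big\}.$$

**Lemma 4.2.** *Suppose Assumption 3.5 holds, $p=2$ and $\lambda\in\Lambda$. Let $f,g$ be twice continuously differentiable, with $C^2$ norms at most $K$. Then $F_B^f$ almost surely has a unique minimizer $X^f$, whose density is*
$$
q^f_\lambda(x)=\mathbf 1_{\Gamma^f_\lambda}(x)\,\rho(T^f_\lambda x)\det\nabla T^f_\lambda(x). \tag{6}
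$$
*Moreover,*
$$\|q^f_\lambda-q^g_\lambda\|_{L^1}\le C_K\|f-g\|_{C^2}, \tag{7}$$
$$E\big(F^g_B(X^f)-M^g(B)\big)^2\le C_K\|f-g\|_\infty\|\nabla(f-g)\|_\infty^2. \tag{8}$$

For $s>2$, Appendix D builds smooth approximations $f_\ell$ of $Z$ at scale $h_\ell$ and simulates them only where they are needed. Write $X_\ell=X^{f_\ell}$ and $q_\ell=q_\lambda^{f_\ell}$. Put $w_\ell=(q_\ell-q_{\ell-1})/(q_\ell+q_{\ell-1})$, with $0/0=0$. Let $\overline Z_\ell(x)$ be the average of $\lceil h_\ell^{-2s}\rceil$ fresh calls at $x$. For one draw of $B$, set $\Delta_0=\overline Z_0(X_0)+\lambda|X_0-B|^2$ and, for $\ell\ge1$,
$$
\Delta_\ell=F_B^{f_\ell}(X_\ell)-F_B^{f_\ell}(X_{\ell-1})+\sum_{j\in\{\ell-1,\ell\}}w_\ell(X_j)\big(\overline Z_\ell(X_j)-f_\ell(X_j)\big). \tag{9}
$$
Its second moment is $O(h_\ell^{3s-2})$ and its expected cost is $O(\ell^2h_\ell^{-2s})$. The product decays geometrically when $s>2$.

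### 4.3 Optimizing the Dual Variable

**Lemma 4.3.** *Let $D$ be continuous and concave on a compact interval, with oscillation at most $4$. Fix $\gamma>0$ and $r\ge0$. Suppose that, for each $t\in(0,1]$, any value of $D$ can be estimated within $t$ with probability at least $3/4$ from $Ct^{-\gamma}\log^r(e/t)$ calls. Then $\max D$ can be estimated within $\varepsilon$ with probability at least $2/3$ from $C'\varepsilon^{-\gamma}\log^r(e/\varepsilon)$ calls.*

By (3), the lemma applies to the dual function (2) on $\Lambda$.

## 5 Conclusion and Future Work

Under Assumptions 3.1–3.3, Wasserstein-robust policy evaluation has the cost exponent (4). The Monte Carlo exponent $2$ is attained exactly when $p>1$ and $s\ge\max(p,2)$.

Two questions about logarithms remain open. For $p=s=2$, our bounds differ by one factor of $\log(1/\varepsilon)$. For $p\notin\{1,2\}$ and $s\ge\bar p$, we do not know whether any logarithm is needed. The cost of policy learning, as opposed to evaluation, is also open.

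## Appendix A. Preliminary Definitions

**Hölder norm.** Put $k_s=\lceil s\rceil-1$ and
$$
\|f\|_{C^s}=\max_{|\alpha|\le k_s}\|\partial^\alpha f\|_\infty+\max_{|\alpha|=k_s}\sup_{x\ne y}\frac{|\partial^\alpha f(x)-\partial^\alpha f(y)|}{|x-y|^{s-k_s}}.
$$
Thus $s=1$ corresponds to a Lipschitz function and $s=2$ to a Lipschitz gradient.

**Interpolation.** Let $Q$ be a dyadic cube with center $z_Q$ and side $h\le1$. The polynomial $I_Q$ has degree at most $k_s$ in each variable and agrees with $Z$ on $z_Q+h\{0,\dots,k_s\}^m$. Let $\widehat I_Q$ interpolate values whose errors are at most $t$. On any fixed dilate of $Q$,
$$
|\widehat I_Q-I_Q|\le Ct,\qquad|\partial^\alpha(\widehat I_Q-Z)|\le C(h^s+t)h^{-|\alpha|}\quad(|\alpha|\le k_s). \tag{10}
$$
The first bound follows by rescaling to the unit cube and using the equivalence of norms on a finite-dimensional space. For the second, apply the same argument to the difference between $\widehat I_Q$ and the Taylor polynomial of $Z$ at $z_Q$, and add the Taylor remainder.

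**Estimation.** For $t$ bounded above, the median of means estimates $Z(x)$ within $t$, with failure probability at most $\beta$, from $Ct^{-2}\log(e/\beta)$ calls. By (10), the same holds for $\phi(Q)$.

**Lemma A.1 (median elimination).** *The minimum of $n$ numbers, each estimable at this cost, can be estimated within $\eta$ with failure probability at most $\beta$ from $Cn\eta^{-2}\log(e/\beta)$ calls.*

*Proof.* In round $r\ge1$, estimate each remaining number within $t_r=(\eta/12)(3/4)^r$, with failure probability at most $\beta'_r=2^{-r}\beta/6$. Keep the half with the smallest estimates, rounding up.

By Markov's inequality, with probability at least $1-3\beta'_r$ the smallest number is estimated accurately and fewer than half of the estimates are inaccurate. The minimum then increases by at most $2t_r$. We have $\sum2t_r=\eta/2$ and $\sum3\beta'_r=\beta/2$.

When one number remains, estimate it within $\eta/2$ with failure probability at most $\beta/2$. The cost bound follows from $\sum_rr\,2^{-r}(16/9)^r<\infty$. ∎

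## Appendix B. Proofs of the Lemmas in Section 4

### B.1 Proof of Lemma 4.1

Let $E_Q$ be the compact set of $b\in\operatorname{supp}\mu$ for which $Q$ is counted. An $\eta$-optimal point $x$ for $b'$ satisfies $\lambda|x-b'|^p\le3K$. Hence all the translates $z_Q+E_Q$ lie in one fixed ball. Since
$$E\,\mathcal N(B)\le\|\rho\|_\infty\sum_Q\operatorname{vol}(z_Q+E_Q),$$
it suffices to bound the number of translates that contain a given point $y$.

Let $Q_1,Q_2,\dots$ be the corresponding cubes. For each $i$, choose $x_i\in Q_i$ that is $\eta$-optimal for some $b_i$ with $|b_i-(y-z_{Q_i})|\le Kh$. Put $v_i=(x_i-b_i)/2$ and $o_i=(x_i+b_i)/2$. Then $x_i=o_i+v_i$, $|o_i-y/2|\le Ch$ and $|v_i|\le C$.

Take two indices, say $1$ and $2$. Put $w=v_1+v_2$, $d=v_1-v_2$ and $e=o_1-o_2$, so that $|e|\le Ch$. Add the inequalities $F^f_{b_1}(x_1)\le F^f_{b_1}(x_2)+\eta$ and $F^f_{b_2}(x_2)\le F^f_{b_2}(x_1)+\eta$. The values of $f$ cancel, leaving
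$$
|w+d|^p+|w-d|^p\le|w+e|^p+|w-e|^p+2\eta/\lambda. \tag{11}
$$

*Case $p>1$.* Let $S(d)=|w+d|^p+|w-d|^p-2|w|^p$. Then
$$S(d)\asymp|d|^2(|w|+|d|)^{p-2}.$$
To check this, assume $|w|+|d|=1$ by homogeneity. Use Taylor's theorem for $|d|\le1/4$, and strict convexity and compactness for $|d|\ge1/4$.

It follows that $S(d)\ge c|d|^{\bar p}$ for bounded $w,d$, and that $S(e)\le C(|e|/|d|)^{\min(p,2)}S(d)$ when $|e|\le|d|$. So either $|d|\le C|e|$ or $S(e)\le S(d)/2$. In the second case, (11) gives $|d|^{\bar p}\le C\eta$.

All the $x_i$ therefore lie in a ball of radius $C(h+\eta^{1/\bar p})$. This ball meets at most $C(1+\eta^{1/\bar p}/h)^m$ cubes.

*Case $p=1$.* Label the cubes so that $|v_1|$ is largest. If $v_1=0$, all the $x_i$ are within $Ch$ of $y/2$ and we are done. Otherwise, (11) gives
$$|v_1|+|v_2|\le\sqrt{|w|^2+|e|^2}+\eta/\lambda.$$
Squaring yields $2(|v_1||v_2|-v_1\cdot v_2)\le|e|^2+C\eta$. Hence
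$$
\Big|v_2-\frac{|v_2|}{|v_1|}v_1\Big|^2=\frac{2|v_2|}{|v_1|}\big(|v_1||v_2|-v_1\cdot v_2\big)\le C(h^2+\eta).
$$
The same holds for every index in place of $2$. All the $x_i$ thus lie within $C(h+\sqrt\eta)$ of a segment of bounded length. This tube meets at most $Ch^{-1}(1+\sqrt\eta/h)^{m-1}$ cubes. ∎

### B.2 Proof of Lemma 4.2

In the first two steps we allow any multiplier in $[\underline\lambda/2,\overline\lambda]$.

*The density.* Write $T=T^f_\lambda$ and $\Gamma=\Gamma^f_\lambda$. A minimizer $x$ of $F_b^f$ satisfies $Tx=b$. Also
$$
F^f_{Tx}(y)-F^f_{Tx}(x)=f(y)-f(x)-\nabla f(x)\cdot(y-x)+\lambda|y-x|^2. \tag{12}
$$
Thus the set of minimizers is $\Gamma\cap T^{-1}(b)$.

Each minimizer $x$ gives a supergradient $-2\lambda x$ of the concave function $M^f(b)-\lambda|b|^2$. The minimizer $X(b)$ is therefore unique for almost every $b$. On $\Gamma$, the matrix $\nabla T$ is positive semidefinite. The area formula gives, for Borel $\varphi\ge0$,
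$$
\int_\Gamma\varphi(x)\det\nabla T(x)\,dx=\int\varphi(X(b))\,db. \tag{13}
$$
This proves (6).

*A comparison.* Consider a second pair $(\tilde f,\tilde\lambda)$, with objects $\tilde T,\tilde\Gamma,\tilde q$. Put $\zeta=\|f-\tilde f\|_{C^2}+|\lambda-\tilde\lambda|$. We claim that
$$
\Gamma\subset\tilde\Gamma\quad\Longrightarrow\quad\|q-\tilde q\|_{L^1}\le C\zeta. \tag{14}
$$
We may assume that $\zeta$ is small. The maps $T,\tilde T$ and their derivatives differ by at most $C\zeta$. On $\Gamma$,
$$
q-\tilde q=\big(\rho\circ T-\rho\circ\tilde T\big)\det\nabla T+(\rho\circ\tilde T)\big(\det\nabla T-\det\nabla\tilde T\big).
$$
By (13) and (5), the first term has $L^1(\Gamma)$ norm at most $C\zeta$. The second is bounded by $C\zeta$ and vanishes outside a fixed ball. Both $q$ and $\tilde q$ are probability densities, so $\|q-\tilde q\|_{L^1}=2\int_\Gamma(q-\tilde q)_+$. This proves (14).

*Proof of (7).* Let $t=\frac12\sup\|\nabla^2(f-g)\|_{\rm op}$. The bound is trivial if $t>\lambda/2$. Otherwise, Taylor's theorem gives $\Gamma^f_{\lambda-t}\subset\Gamma^f_\lambda\cap\Gamma^g_\lambda$. Use (14) to compare $q^f_{\lambda-t}$ with each of $q_\lambda^f$ and $q^g_\lambda$.

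*Proof of (8).* For $0<t\le\lambda/2$, the density $q^f_{\lambda-t}$ vanishes outside $\Gamma^f_{\lambda-t}$. Hence (14) gives
$$P(X^f\notin\Gamma^f_{\lambda-t})\le Ct.$$
On the complementary event, (12) gives $F^f_B(y)\ge F^f_B(X^f)+t|y-X^f|^2$ for all $y$.

Put $L=\|\nabla(f-g)\|_\infty$ and $r=F^g_B(X^f)-M^g(B)$. On that event,
$$r\le\sup_{d\ge0}(Ld-td^2)=L^2/(4t).$$
Taking $t=L^2/(4u)$ yields $P(r>u)\le CL^2/u$. This bound is trivial if $t>\lambda/2$. Finally, $0\le r\le2\|f-g\|_\infty$, and integrating $2uP(r>u)$ over this range proves (8). ∎

### B.3 Proof of Lemma 4.3

Fix a maximizer $\lambda^*$, and call $\max D-D(\lambda)$ the *gap* of $\lambda$. Put $t_j=4\cdot2^{-j}$. We maintain an interval $\Lambda_j\ni\lambda^*$ in which the points of gap at most $t_j$ occupy at least half the length. The original interval serves as $\Lambda_0$.

At stage $j$, divide $\Lambda_j$ into $128$ equal steps and estimate $D$ at the $129$ grid points within $t_j/32$. By concavity, for $0<\vartheta\le1$ the points of gap at most $\vartheta t_j$ form an interval that contains $\lambda^*$ and is at least $64\vartheta$ steps long. Taking $\vartheta=1/64$ shows that the largest estimate $\widehat D_j$ satisfies
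$$-3t_j/64\le\widehat D_j-\max D\le t_j/32.$$

Mark the grid points whose estimates are at least $\widehat D_j-t_j/4$. Every marked point has gap below $t_j/2$, and every grid point of gap at most $t_j/8$ is marked. So the convex hull of the marked points is at least six steps long, has gap at most $t_{j+1}$ throughout, and comes within one step of $\lambda^*$. Extend it by one step on each side, within $\Lambda_j$. The result is a valid $\Lambda_{j+1}$.

Return $\widehat D_J$ for the first $J$ with $t_J\le\varepsilon$. At stage $j$, take medians of $O(J-j+1)$ repetitions, so that each estimate fails with probability at most $2^{j-J}/1000$. The total failure probability is below $1/3$. The cost bound follows from $\sum_{j\le J}(J-j+1)2^{-\gamma(J-j)}\le C$. ∎

## Appendix C. Proof of Theorem 3.4 and Proposition 3.7

### C.1 Upper Bounds

Fix $\lambda\in\Lambda$ and run Algorithm 1 at $B\sim\mu$. Write $M=M^Z(B)$. Choose measurably a nested sequence of dyadic cubes $Q_k^*$, of side $h_k$, containing a minimizer of $F_B^Z$. Then $Q_0^*\in A_0$. Every cube of side $h_k$ has $\phi(Q)\ge M-\eta_k$, and $\phi(Q_k^*)\le M+\eta_k$.

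Suppose $Q_k^*\in A_k$. Say that stage $k$ *succeeds* if both $u_k$ and $\widehat\phi(Q_k^*)$ are accurate. Given the past, it fails with probability at most $2\beta_k$. On success:

- $|u_k-M|\le2\eta_k$;
- $Q_k^*$ is kept, so $Q^*_{k+1}\in A_{k+1}$;
- every kept cube with an accurate estimate contains an $8\eta_k$-optimal point.

*Error.* Projection onto an interval containing $M$ does not increase the distance to $M$. Hence $|\tilde u_k-M|\le2\eta_k$ as long as all stages succeed. If the first failure is at stage $k$, the projections keep the final error below $C\eta_k$. Therefore
$$
E\big(\widehat M_\ell(B)-M\big)^2\le4\eta_\ell^2+C\sum_{k\le\ell}\beta_k\eta_k^2\le C\eta_\ell^2. \tag{15}
$$

*Cost.* Let $\alpha_k=E\big[|A_k|;\text{ all stages before }k\text{ succeed}\big]$. By Lemma 4.1 and (4), the expected number of cubes of side $h_k$ that contain an $8\eta_k$-optimal point is at most $C\eta_k^{2-\gamma}$. Thus
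$$\alpha_{k+1}\le C\eta_k^{2-\gamma}+2^m\beta_k\alpha_k.$$
Since $2^m\beta_k\le1/2$ and $\eta_k^{2-\gamma}$ is nondecreasing, we obtain $\alpha_k\le C\eta_k^{2-\gamma}$. Splitting according to the first failure,
$$E|A_k|\le\alpha_k+\sum_{i<k}2\beta_i\,2^{m(k-i)}\alpha_i\le C\eta_k^{2-\gamma}.$$
Stage $k$ uses at most $C|A_k|\eta_k^{-2}(\ell-k+1)$ calls. The expected cost of Algorithm 1 is therefore at most $C\eta_\ell^{-\gamma}$.

*Combining the levels.* For $0\le\ell\le L$, average $n_\ell$ independent copies of $\widehat M_\ell(B)-\widehat M_{\ell-1}(B)$, and add the averages. By (15), the mean squared error for $V(\lambda)$ is at most $C\eta_L^2+C\sum_\ell\eta_\ell^2/n_\ell$. The expected cost is at most $C\sum_\ell n_\ell\eta_\ell^{-\gamma}$. Choose
$$
n_\ell=\big\lceil(\eta_\ell/\eta_L)^{1+\gamma/2}\big\rceil\quad(\gamma>2),\qquad n_\ell=\big\lceil(L+1)(\eta_\ell/\eta_L)^2\big\rceil\quad(\gamma=2).
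$$
The mean squared error is then at most $C\eta_L^2$. The expected cost is at most $C\eta_L^{-\gamma}$ in the first case and $C(L+1)^2\eta_L^{-2}$ in the second.

For accuracy $t$, take $\eta_L$ to be a small constant multiple of $t$, up to dyadic rounding. Stop the procedure if it exceeds a large multiple of the cost bound. By Markov's inequality, it succeeds with probability at least $3/4$. Lemma 4.3 completes the proof. ∎

### C.2 Lower Bounds

We use the simulator (1).

**Lemma C.1.** *Suppose that $Z_0$ and $Z_0+g_1,\dots,Z_0+g_K$ belong to the class under consideration and are bounded by $1/2$. Suppose that the $g_i$ have disjoint supports, $|g_i|\le a$, and $\mathcal R_\delta(Z_0+g_i)<\mathcal R_\delta(Z_0)-2\varepsilon$. Then $N(\varepsilon)\ge K/(9a^2)$.*

*Proof.* Consider a valid procedure with $n$ calls. Under $Z_0$, the support of some $g_i$ receives at most $n/K$ calls in expectation. Two laws on $\{\pm1\}$ with means $z,z'\in[-1/2,1/2]$ have KL divergence at most $2(z-z')^2$. By the chain rule, the transcripts under $Z_0$ and $Z_0+g_i$ have divergence at most $2a^2n/K$. Their total variation distance is at least $1/3$. Pinsker's inequality gives the claim. ∎

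**Base functions.** Let $\operatorname{supp}\mu\subset[-R,R]^m$. Fix an integer $R_1\ge R+4\delta+2$ and put $U=[-R_1,R_1]^m$. In each case below, $\theta>0$ is small enough that $\|Z_0\|_{C^s}\le1/4$.

For $p\le2$, take $Z_0(x)=\theta\chi(x_1)$. Here $\chi$ is smooth, $0\le\chi'\le1$, $\chi'$ has compact support, and $\chi(u)=u$ for $|u|\le R_1$. The function $Z_0$ is $\theta$-Lipschitz, and translating $\mu$ along $-e_1$ attains the resulting bound. Hence
$$
\mathcal R_t(Z_0)=\theta EB_1-\theta t,\qquad0<t\le2\delta. \tag{16}
$$

For $p>2$, take a smooth $Z_0$ with values in $[-\theta,0]$ that vanishes on $U$ and equals $-\theta$ at some point $x^\circ$. In a coupling $(B,Y)$ with $E|Y-B|^p\le\delta^p$, we may set $Y=B$ whenever $Y\in U$, without changing the value. Markov's inequality then gives $P(Y=B)\ge1/2$. At radius $2\delta$, a fixed fraction of this unmoved mass can also be sent to $x^\circ$.

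In both cases $\mathcal R_\delta(Z_0)-\mathcal R_{2\delta}(Z_0)>0$. Let $\kappa_0$ be half of this number. If $\|g\|_{C^s}\le1/4$ and $\|g\|_\infty\le\kappa_0/2$, then $Z_0+g$ satisfies Assumptions 3.2–3.3. Lemma C.1 with the single constant perturbation $g_1=-3\varepsilon$ gives $N(\varepsilon)\ge c\varepsilon^{-2}$. It remains to treat $\gamma>2$.

**Perturbations.** Let $\psi_1$ be smooth and supported in $(-1/2,1/2)$, with $0\le\psi_1\le1=\psi_1(0)$. Put $\psi(x)=\prod_i\psi_1(x_i)$.

Choose a dyadic $h$ for which $a=c_0h^s$ lies in $[A\varepsilon,2^sA\varepsilon]$. Let $H$ be the largest dyadic number with $H^{\bar p}\le c_1a$. The constants $c_0,c_1$ are small and $A$ is large. If $s<\bar p$, then $H\ge h$ for small $\varepsilon$.

Each perturbation below has derivatives of order $k$ bounded by $C_kah^{-k}$. Its $C^s$ norm is therefore at most $Cc_0\le1/4$. We show that each one lowers the robust value by at least $ca$, which exceeds $2\varepsilon$ for large $A$.

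For $p>1$, let $z_i$ range over the centers of the $K=(H/h)^m$ cubes of side $h$ in $[0,H]^m$. Put
$$g_i(x)=-a\sum_{z\in z_i+H\mathbb Z^m}\psi\big((x-z)/h\big).$$

*Case $1<p\le2$.* Let $t=(\delta^2-mH^2)^{1/2}$. Round each coordinate of $B-te_1$ randomly and without bias to the lattice $z_i+H\mathbb Z^m$, and call the result $Y$. Then $E|Y-B|^2\le\delta^2$, so the law of $Y$ is feasible. Since $t\ge\delta-mH^2/\delta$, (16) gives
$$E(Z_0+g_i)(Y)=\theta EB_1-\theta t-a\le\mathcal R_\delta(Z_0)-a/2.$$

*Case $p>2$.* Start from a nearly optimal coupling for $Z_0$ with $P(Y=B)\ge1/2$. Cancel each move independently with probability $\zeta=(\sqrt mH/\delta)^p$. This raises the value by at most $\zeta\theta$ and leaves a transport cost of at most $(1-\zeta)\delta^p$.

Now move all the unmoved mass to the nearest point of $z_i+H\mathbb Z^m$. This costs at most $\zeta\delta^p$, so the coupling remains feasible. As $g_i\le0$,
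$$\mathcal R_\delta(Z_0+g_i)\le\mathcal R_\delta(Z_0)+\zeta\theta-a/2\le\mathcal R_\delta(Z_0)-a/4.$$

In both cases, Lemma C.1 gives $N(\varepsilon)\ge ca^{-2}(H/h)^m\ge c\varepsilon^{-\gamma}$.

*Case $p=1$.* Use the perturbations
$$g(x)=-a\,\psi_1\big((x_1-u)/h\big)\,\Psi(x_2,\dots,x_m),$$
where $u$ ranges over the centers of the $1/h$ dyadic intervals of length $h$ in $[-R_1,-R_1+1]$. If $s\ge2$ or $m=1$, take $\Psi=1$. Otherwise, let $\Psi$ range over the $(H/h)^{m-1}$ lattices of unit-height bumps constructed as above in $m-1$ variables. The supports are disjoint, and their number has order $\varepsilon^{2-\gamma}$.

Choose $Y$, as a function of $B$, with $Y_1=u$ and $g(Y)=-a$, moving the last $m-1$ coordinates by a distance of at most $\sqrt mH$. Since $B_1-u\ge4\delta+1$,
$$\delta\le\bar d:=E|Y-B|\le EB_1-u+mH^2.$$
Move $B$ to $Y$ with probability $w=\delta/\bar d\ge c$, and otherwise leave it in place. This is feasible, and its value is at most
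$$\theta EB_1-w\theta(EB_1-u)-wa\le\mathcal R_\delta(Z_0)-w(a-\theta mH^2)\le\mathcal R_\delta(Z_0)-ca.$$
Lemma C.1 completes the proof of Theorem 3.4. ∎

### C.3 Proof of Proposition 3.7

Use single bumps $g_z=-a\psi((\cdot-z)/h)$, with $a$ and $h$ as above. Let $z$ range over the centers of the dyadic cubes of side $h$ that satisfy $|z|\le\delta$. There are at least $ch^{-m}$ of them.

(a) Take $Z_0=0$. A fixed fraction of the prior mass can be moved to any such $z$, so $\mathcal R_\delta(g_z)\le-ca$.

(b) Let $\mu$ be the point mass at $0$. Take $Z_0(x)=-\theta\chi(|x|^2)$, with $\chi$ as above, $R_1\ge4\delta^2$ and $\theta$ small. Then $\mathcal R_t(Z_0)=-\theta t^2$ for $t\le2\delta$. So Assumption 3.3 holds with a small $\kappa$ for all small perturbations of $Z_0$. Put mass $1/2$ at $z$ and mass $1/2$ at a point $y$ with $|y|^2=2\delta^2-|z|^2$. This shows that $\mathcal R_\delta(Z_0+g_z)\le\mathcal R_\delta(Z_0)-a/2$.

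In both cases, Lemma C.1 gives the bound. ∎

## Appendix D. Proof of Theorem 3.6

### D.1 The Case $s>2$

The lower bound is part of Theorem 3.4. For the upper bound, fix $\lambda\in\Lambda$.

Multiply $Z$ and the simulator outputs by a smooth, compactly supported cutoff with values in $[0,1]$. Choose it equal to one within distance $(2/\underline\lambda)^{1/2}$ of $\operatorname{supp}\mu$. All minimizers lie in that region, both before and after the change, so $V(\lambda)$ is unchanged. We may thus assume that $\|Z\|_{C^s}\le C$ and that $Z$ vanishes outside a known ball.

*Approximations.* For each $\ell$, consider a table of estimates of $Z$ at the centers of the dyadic cubes of side $h_\ell$. Entries outside the ball are zero. Each of the other $O(2^{m\ell})$ entries is accurate within $h_\ell^s$, except with probability $c2^{-(m+1)\ell}$. One entry costs $C(\ell+1)h_\ell^{-2s}$ calls. For small $c$, all entries of all tables are accurate with probability at least $0.99$.

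An entry is simulated when it is first read, and is then stored. For the analysis we may regard the tables as drawn in advance, independently of all other randomness. We condition on accurate tables from now on.

Let $\varphi$ be smooth and compactly supported, with integer translates summing to one. Let $\widehat I_Q$ interpolate the table, and put
$$f_\ell(x)=\sum_Q\varphi\big((x-z_Q)/h_\ell\big)\widehat I_Q(x),$$
where the sum is over dyadic cubes of side $h_\ell$. By (10) and the product rule,
$$
\|\partial^\alpha(f_\ell-Z)\|_\infty\le Ch_\ell^{s-|\alpha|},\qquad|\alpha|\le2. \tag{17}
$$
In particular, the $f_\ell$ are uniformly bounded in $C^2$. On a cube of side at most $h_\ell$, the function $f_\ell$ is determined by $O(1)$ entries.

*Mean and variance.* Put $v_\ell=EF_B^Z(X_\ell)$. Then $E\Delta_0=v_0$. The sum in (9) has expectation $\int(Z-f_\ell)(q_\ell-q_{\ell-1})$, so $E\Delta_\ell=v_\ell-v_{\ell-1}$. By (8) and (17),
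$$
0\le v_L-V(\lambda)\le Ch_L^{(3s-2)/2}. \tag{18}
$$
By (8) again, the first difference in (9) has second moment at most $Ch_\ell^{3s-2}$. By (7), the sum in (9) has second moment at most
$$Ch_\ell^{2s}\int w_\ell^2\,(q_\ell+q_{\ell-1})\le Ch_\ell^{2s}\|q_\ell-q_{\ell-1}\|_{L^1}\le Ch_\ell^{3s-2}.$$
Hence $E\Delta_\ell^2\le Ch_\ell^{3s-2}$ for every $\ell\ge0$.

*Cost.* The cost of $\Delta_0$ is bounded. For $\ell\ge1$, we need $X_j$ and $q_i(X_j)$ for $i,j\in\{\ell-1,\ell\}$. In (6), the only nonlocal step is deciding whether $X_j\in\Gamma^{f_i}_\lambda$. By (12), this holds exactly when $X_j$ minimizes $F^{f_i}_{b'}$ for $b'=T_\lambda^{f_i}X_j$. Since $T_\lambda^{f_j}X_j=B$, (17) gives $|b'-B|\le Ch_\ell$.

It therefore suffices to solve four problems of the form $\min F^{f_i}_{b'}$, each with $|b'-B|\le Ch_\ell$. Start with the unit cubes that meet a fixed ball containing all minimizers. At stage $k=0,\dots,\ell$, evaluate the objective at the centers of the current cubes. Keep the cubes whose values are within $C_2h_k^2$ of the smallest, and subdivide them if $k<\ell$.

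The gradient vanishes at a minimizer and the Hessian is bounded. So for large $C_2$, no cube containing a minimizer is discarded, and every kept center is $2C_2h_k^2$-optimal for $b'$. By Lemma 4.1, the expected number of cubes kept at each stage is bounded. After stage $\ell$, read the entries that determine $f_i$ on the remaining cubes and minimize there exactly.

In total, $O(\ell+1)$ entries are read in expectation. Including the fresh calls, $\Delta_\ell$ has expected cost at most $C(\ell+1)^2h_\ell^{-2s}$.

*Combining the levels.* Given $t\in(0,1]$, let $L\ge0$ be the least integer with $h_L^{(3s-2)/2}\le t$. For $0\le\ell\le L$, average
$$n_\ell=\big\lceil t^{-2}h_\ell^{(5s-2)/2}\big\rceil$$
copies of $\Delta_\ell$, independent given the tables, and add the averages. By (18), the mean squared error is at most
$$Ct^2+Ct^2\sum_\ell h_\ell^{(s-2)/2}\le Ct^2.$$
The expected cost is at most
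$$Ct^{-2}\sum_\ell(\ell+1)^2h_\ell^{(s-2)/2}+C(L+1)^2h_L^{-2s}\le Ct^{-2},$$
where the last term is controlled by $2s<3s-2$.

Rescale $t$ and cap the budget as in Appendix C.1. Allowing for inaccurate tables, the success probability is still at least $3/4$. Lemma 4.3 gives $N(\varepsilon)\le C\varepsilon^{-2}$. ∎

### D.2 The Case $s=2$

We use $Z_0=\theta\chi(x_1)$, $U$ and $\psi$ from Appendix C.2. Put $\lambda_0=\theta/(2\delta)$.

**Step 1: removing the multiplier.** We claim that, for continuous $g$ with $\|g\|_\infty\le a$ and $a$ small,
$$
\mathcal R_\delta(Z_0+g)=\mathcal R_\delta(Z_0)+E\,M^g_{\lambda_0}(B-\delta e_1)+O(a^2). \tag{19}
$$
Let $\lambda\in[\lambda_0/2,2\lambda_0]$. For both $Z_0+g$ and $\theta x_1+g$, a minimizer at distance $d$ from $b$ satisfies $\lambda d^2\le\theta d+2a$. Thus $d\le4\delta+1$, and we may replace $Z_0$ by $\theta x_1$. Completing the square gives
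$$
D(\lambda)=\mathcal R_\delta(Z_0)-\frac{\delta^2(\lambda-\lambda_0)^2}{\lambda}+\Theta(\lambda),\qquad\Theta(\lambda)=E\,M^g_\lambda\Big(B-\frac\theta{2\lambda}e_1\Big).
$$

We have $|M_\lambda^g|\le a$. The minimizers defining $M^g_\lambda$ have squared displacement at most $2a/\lambda$, so $|M^g_\lambda-M^g_{\lambda_0}|\le Ca|\lambda-\lambda_0|$. Together with (5), this gives $|\Theta(\lambda)-\Theta(\lambda_0)|\le Ca|\lambda-\lambda_0|$.

For small $a$, the concave function $D$ is therefore smaller at both endpoints than at $\lambda_0$. Its maximum lies inside the interval and exceeds $D(\lambda_0)$ by at most $Ca^2$. This proves (19).

**Step 2: two random models.** Put $a_j=4^{-j}$, and let $j$ range over the integers with $\varepsilon^{0.95}\le a_j\le\varepsilon^{0.9}$. Their number $J$ has order $\log(1/\varepsilon)$. Let $H\le\varepsilon^{0.45}$ be the largest of the numbers $2^{-j}$. Partition $U$, up to a null set, into half-open dyadic *cells* of side $H$.

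Let $\Psi$ be the sum of the translates of $\psi$ to the centers of all unit dyadic cubes. Each cell receives a label, which defines $g$ on that cell:

- the label $\emptyset$ gives $g=0$;
- the label $(j,\sigma)$, with $\sigma=\pm1$, gives $g(x)=\sigma c_0a_j\Psi(2^jx)$.

Set $g=0$ elsewhere. Choose $c_0\le1/2$ so small that always $\|g\|_{C^2}\le1/4$ and $\|\nabla^2g\|_{\rm op}\le\lambda_0$. Then $Z_0+g$ satisfies Assumptions 3.2–3.3.

The labels are independent across cells. Each $(j,\sigma)$ has probability $1/(4J)$ under Model 0 and $(1+\omega_j)/(4J)$ under Model 1. The remaining probability goes to $\emptyset$. Here $\omega_j=A\varepsilon/a_j$, with $A$ chosen below, so $\omega_j\le1/2$ for small $\varepsilon$.

**Step 3: the robust values are separated.** Let $Q$ be a dyadic cube of side $2^{-j}$ in a cell labeled $(j,\sigma)$, and let $y\in Q$. Both $g$ and $g\mathbf 1_Q$ are smooth, and both become strongly convex after adding $\lambda_0|\cdot-y|^2$.

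The minimizer for $g\mathbf 1_Q$ lies in $Q$, since a critical point outside $Q$ would equal $y$. It is therefore also a critical point, and hence the minimizer, for $g$. By scaling, the average of $M^g_{\lambda_0}$ over the cell is $d_\sigma a_j$, where
$$d_\sigma=\int_{[-1/2,1/2]^m}M_{\lambda_0}^{\sigma c_0\psi}(y)\,dy.$$
We have $M^f_{\lambda_0}\le f$, with strict inequality wherever $\nabla f\ne0$. Hence $\bar d:=-(d_++d_-)/2>0$. Take $A=8/\bar d$.

For a cell $G$, put $w_G=P(B-\delta e_1\in G)\le CH^m$. Let $\Xi_G=d_\sigma a_j$ if $G$ is labeled $(j,\sigma)$, and $\Xi_G=0$ otherwise. In (19), replace the density of $B-\delta e_1$ by its average on each cell. By (5),
$$\mathcal R_\delta(Z_0+g)=\mathcal R_\delta(Z_0)+\sum_Gw_G\Xi_G+O(\varepsilon^{1.8}+\varepsilon^{0.9}H).$$
The error term is $o(\varepsilon)$. Under either model, the sum has standard deviation at most $C\varepsilon^{0.9}H^{m/2}=o(\varepsilon)$. Its means under the two models differ by
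$$\sum_j\frac{\omega_j\bar d\,a_j}{2J}=4\varepsilon.$$

Consider a valid procedure with $n$ calls. Let $P_0$ and $P_1$ be the laws of its transcript, including its internal randomness, under the two models. The separation above shows that their total variation distance is at least $1/3-o(1)$. By Pinsker's inequality,
$$\mathrm{KL}(P_0\|P_1)\ge c. \tag{20}$$

**Step 4: reduction to one cell.** Write $(x_t,Y_t)$ for the $t$-th call and its output, and put
$$\xi_{t,j}=\frac{c_0\Psi(2^jx_t)Y_t}{1+Z_0(x_t)Y_t},\qquad A_{G,j}=\frac12\sum_{\sigma=\pm1}\ \prod_{t:\,x_t\in G}(1+\sigma a_j\xi_{t,j}).$$
Note that $|\xi_{t,j}|\le1$. The density of $P_i$ relative to the transcript law under $Z_0$ is $\prod_GL^i_G$, where
$$L^0_G=\frac1{2J}\sum_j(1+A_{G,j}),\qquad L_G^1-L_G^0=\frac1{2J}\sum_j\omega_j(A_{G,j}-1).$$

The ratio $r_G=L_G^1/L_G^0$ satisfies $|r_G-1|\le1/2$. It also satisfies $E_0r_G=1$, since $r_G\,dP_0$ is the transcript law when only $G$ follows Model 1. Using $-\log r\le-(r-1)+(r-1)^2$ for $r\ge1/2$, we obtain
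$$\mathrm{KL}(P_0\|P_1)\le\sum_GE_0(r_G-1)^2.$$

Let $P^G$ be the transcript law when $G$ has label $\emptyset$ and the other cells follow Model 0. Then $dP_0=L^0_G\,dP^G$. The Cauchy–Schwarz inequality gives
$$
E_0(r_G-1)^2=E^G\frac{(L_G^1-L_G^0)^2}{L_G^0}\le\frac1{2J}\sum_j\omega_j^2\,E^G\frac{(A_{G,j}-1)^2}{A_{G,j}+1}. \tag{21}
$$

**Step 5: the information at one scale.** Let $\tau_G$ be the number of calls in $G$. We claim that
$$
E^G\frac{(A_{G,j}-1)^2}{A_{G,j}+1}\le C\,E^G\min(1,a_j^4\tau_G^2). \tag{22}
$$
Drop the indices $G$ and $j$, and write $\mathcal A=A_{G,j}$. Put $n_*=\lfloor a^{-2}\rfloor$ and $\tau'=\min(\tau,n_*)$. Define $\mathcal A'$ like $\mathcal A$, using only the first $\tau'$ calls in $G$. The sums below run over those calls.

Under $P^G$, the variables $\xi_t\mathbf 1\{x_t\in G\}$ are martingale differences. Hence $E\mathcal A=E\mathcal A'=1$. For $S=\sum\xi_t$ we have $ES^2=E\sum\xi_t^2$, and Burkholder's inequality gives $ES^4\le CE\tau'^2$.

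Write $\mathcal A'=e^u\cosh v$, where
$$u=\tfrac12\sum\log(1-a^2\xi_t^2),\qquad v=\sum\operatorname{artanh}(a\xi_t).$$
Then $-u\le\frac12a^2\sum\xi_t^2+a^4\tau'$ and $|v-aS|\le a^3\tau'$. Use $\log\cosh v\ge v^2/2-v^4/12$, together with $|S|\le\tau'$ and $a^2\tau'\le1$. This gives
$$-\log\mathcal A'\le\tfrac12a^2\Big(\sum\xi_t^2-S^2\Big)+Ca^4(\tau'^2+S^4).$$
The first term has mean zero. Since $1-y\le-\log y$,
$$E(\sqrt{\mathcal A'}-1)^2=2E(1-\sqrt{\mathcal A'})\le E(-\log\mathcal A')\le Ca^4E\tau'^2.$$

On $\{\tau\le n_*\}$ we have $\mathcal A=\mathcal A'$. Using $y\le2+(y-1)^2$,
$$
E(\sqrt{\mathcal A}-1)^2\le2E(1-\sqrt{\mathcal A'})+2E\big[\sqrt{\mathcal A'};\tau>n_*\big]\le3E(\sqrt{\mathcal A'}-1)^2+4P(\tau>n_*).
$$
Both terms are at most $CE\min(1,a^4\tau^2)$. Finally, $(\mathcal A-1)^2/(\mathcal A+1)\le2(\sqrt{\mathcal A}-1)^2$. This proves (22).

**Step 6: summing over scales and cells.** The $a_j$ are geometric, so $\sum_j\min(a_j^{-2},a_j^2\tau^2)\le C\tau$ for every $\tau\ge0$. Also $L_G^0\ge1/2$, so $E^G\tau_G\le2E_0\tau_G$. Combining (21) and (22),
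$$\mathrm{KL}(P_0\|P_1)\le\frac{C\varepsilon^2}{J}\sum_GE_0\tau_G\le\frac{C\varepsilon^2n}{J}.$$
With (20), this gives $n\ge cJ\varepsilon^{-2}\ge c\,\varepsilon^{-2}\log(1/\varepsilon)$, which is part (ii).

The last assertion of Theorem 3.6 follows from parts (i) and (ii), together with Theorem 3.4 for $s<2$. ∎
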